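# Tight Hardness of General RoPE Attention: Combining Distributed PCPs and Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Alman and Song introduced a generalization of RoPE attention in which the logit between positions $i$ and $j$ is $Q_iW_{i-j}K_j^\top/d$. They approximate it in almost linear time when $d=O(\log n)$ and the entries are $o(\sqrt{\log n})$. Their lower bound for entries of size $\Theta(\sqrt{\log n})$ is inherited from ordinary attention and leaves the constants unspecified.

We determine the running time inside this window. Suppose the matrices $W_t$ are orthogonal, the entries are at most $\sqrt{\beta\ln n}$, and the permitted error is $1/10$. Under the Strong Exponential Time Hypothesis (SETH), the optimal time exponent in dimension $n^{o(1)}$ is exactly $\min\{2,1+2\beta\}$, and uniform sampling attains it. In dimension $O(\log n)$, with constant-size blocks, the exponent is at least $\min\{2,1+3\beta/2\}$ under SETH and is exactly $\min\{2,1+2\beta\}$ under Gap-SETH.

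Ordinary attention and ordinary RoPE have a strictly smaller exponent for every $\beta>0$. The general problem is therefore polynomially harder than both. Our proof makes the position matrices act as the verifier of a distributed PCP, without the loss of norm that occurs in reductions to inner products.

## 1 Introduction

The cost of attention limits the sequence lengths that transformers can process. It depends on the size of the entries, on the accuracy required, and, as we show, on how positions are encoded.

**Attention Computation.** For $Q,K,V\in\mathbb R^{n\times d}$, attention applies a softmax to each row of $QK^\top/d$ and multiplies the result by $V$. Let $B$ bound the entries. For $d=O(\log n)$ and $B=o(\sqrt{\log n})$, inverse polynomial error is achievable in time $n^{1+o(1)}$ [AS23]. Conversely, for each $q>0$, SETH excludes time $O(n^{2-q})$ at some $d=C\log n$ and $B=C_b\sqrt{\log n}$ [AS23]. This remains true for constant error [HAP+26]. In both lower bounds, $C_b$ depends on $q$ in an unspecified way.

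**RoPE and Its Generalization.** Rotary position embedding [SAL+24] places a rotation depending on $i-j$ between query $i$ and key $j$. Alman and Song [AS25] allow any table of matrices $W_{i-j}$ with entries in $[-1,1]$ and a common support of size $O(d)$. They call this problem $\mathsf{ARAttC}$ and extend the almost linear time algorithm to it. Their lower bound takes $W_t=I$. They raise the possibility that the general problem is harder than ordinary attention, and observe that its threshold for $B$ has the same order of growth.

Two questions remain. How does the running time grow once $B^2$ is a constant multiple of $\log n$? Do the position matrices affect that growth?

**Formulation of the Problem.** The constant in $B$ is meaningful only if $W_t$ cannot amplify the logits. We therefore require $W_t$ to be orthogonal, as it is in RoPE.

**Definition 1.1** (Orthogonal RoPE attention, $\mathsf{OAttC}(n,d,b,B,\epsilon)$). The input consists of $Q,K,V\in[-B,B]^{n\times d}$ and orthogonal matrices $W_t\in\mathbb R^{d\times d}$ for $|t|<n$, each block diagonal with $b\times b$ blocks. Let
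$$A_{ij}:=\exp(Q_iW_{i-j}K_j^\top/d),\qquad D:=\operatorname{diag}(A\mathbf 1_n).$$
The task is to output $Y$ with $\|Y-D^{-1}AV\|_\infty\le\epsilon$. Stated values of $d$ and $b$ are upper bounds.

For constant $b$ this is a special case of $\mathsf{ARAttC}$. Ordinary RoPE has $b=2$ and $W_t=W_1^t$. We normalize by $d$, as in [AS23] and Remark 1.2 of [AS25]; Definition 1.1 of [AS25] prints $\sqrt d$.

**Our Results.** Fix constants $\beta>0$ and $a\ge0$. Throughout the paper,
$$B=\sqrt{\beta\ln n},\qquad \epsilon=n^{-a}/10 .$$

**Theorem 1.2** (main result, subpolynomial dimension). *Assume SETH. For every $q>0$ there is a constant $C$ such that $\mathsf{OAttC}$ with $d=b=n^{C/\log\log n}$ has no algorithm running in time*
$$O\big(n^{\min\{2,\;1+2\beta+a\}-q}\big).$$

**Theorem 1.3** (main result, logarithmic dimension). *Assume SETH. For every $q>0$ there is a constant $C$ such that $\mathsf{OAttC}$ with $d=C\log n$ and $b=C$ has no algorithm running in time*
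$$O\big(n^{\min\{2,\;1+\frac32\beta+a\}-q}\big).$$
*Under Gap-SETH, the same holds with $2\beta$ in place of $\frac32\beta$.*

We compare these with two upper bounds, which follow from known methods.

**Proposition 1.4** (upper bounds). *Let $d=n^{o(1)}$.*

1. *Uniform sampling solves $\mathsf{OAttC}$ in time $n^{\min\{2,\,1+2\beta+2a\}+o(1)}$.*
2. *If $a=0$ and $W_t=W_1^t$ for all $t$, then time $n^{1+\rho+o(1)}$ suffices, where*
$$\rho=\min\Big\{\frac{\pi\beta}{4},\ \frac{\pi\beta}{1+\pi\beta}\Big\}<\min\{1,\beta\}.$$

Under SETH, these statements have three consequences.

- **Sampling is optimal at constant error.** In dimension $n^{o(1)}$, the exponent rises linearly in $\beta$ and reaches $2$ exactly at $B=\sqrt{(\ln n)/2}$.
- **The algorithm of [AS25] cannot be extended to any $\beta>0$.** In its own regime of dimension and sparsity, even constant error needs polynomially superlinear time. Error $1/(10n)$ needs essentially quadratic time, however small $\beta$ is.
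- **General position matrices are harder than RoPE.** At $\beta=2/3$, with $d=O(\log n)$ and constant error, the general problem has exponent $2$. Ordinary attention and ordinary RoPE take time $O(n^{1.53})$, and they are truly subquadratic for every fixed $\beta$.

**Technique Overview: Limitation of Prior Techniques.** The lower bounds of [AS23, HAP+26] rest on distributed PCPs [ARW17, Rub18]. There, one vector indicates a player's message and another indicates the set of messages that the verifier accepts. After normalization, the inner product shrinks as this set grows. The set grows as $q\to0$, so $B$ must grow to compensate. By Proposition 1.4(2), no reduction with $W_t=I$ can avoid this at constant error, unless SETH fails.

**Technique Overview: Combining Distributed PCPs and Linear Sketches.** We split an assignment into parts $x$ and $y$, and write them into the *positions* $i$ and $j$. The difference $i-j$ then reveals $x-y$. We use a verifier that knows $x-y$ and needs only a short linear sketch $\Lambda x$ in addition.

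Let the query be the basis vector indexed by $\Lambda x$, and let the key be the one indexed by $\Lambda y$. The matrix $W_{i-j}$ shifts the key's index by $\Lambda(x-y)$, which moves the key onto the query. It then multiplies by the verifier's verdict, $+1$ or $-1$. This map is a signed permutation, and the score is $\pm1$ whatever the length of the sketch.

The difficulty is that most positions do not encode an assignment, yet all positions enter the softmax. We treat them in two ways. A bias coordinate gives them score $-1/2$, which leads to the constant $3/2$. Alternatively, we recover the sketch from phases $\theta j\bmod 1$, which behave correctly under every shift. This gives score close to $-1$ and the optimal constant $2$.

**Roadmap.** Section 2 discusses related work and Section 3 collects preliminaries. Section 4 builds the verifiers, and Section 5 turns them into position matrices. Section 6 concludes. The appendix adds the softmax and completes the proofs.

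## 2 Related Work

**Hardness of Attention.** Quadratic lower bounds for ordinary attention appear in [KWH23, AS23]. They were extended to very small dimension with large entries in [GHS+25], and to every nontrivial constant error in [HAP+26]. The last paper and [AS25] are the closest to ours. We borrow the use of reference keys from [AS23, HAP+26]. Querying a kernel at several scales and combining the answers linearly is an idea from [ACSS20, AG24]. Nearly tight bounds are known for other resources, including streaming space [CFI+26] and coreset size [LAK26].

**Distributed PCPs and Linear Sketches.** The verifier in Lemma 4.2 is a higher-degree version of the Aaronson–Wigderson protocol [AW09]. That protocol entered fine-grained complexity in [ARW17], and Rubinstein [Rub18] combined it with algebraic geometry codes. That such verifiers need only linear access to the input is central to annotated streams [CCM09] and fully linear PCPs [BBC+19]. Forms $u^\top Wv$ with $W$ orthogonal are familiar from quantum communication [Raz99]. Our contribution is to use linearity and relative positions to realize the verifier as an orthogonal map.

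**Hashing Algorithms for Kernel Sums.** Locality-sensitive hashing beats uniform sampling for Gaussian kernel sums [CS17, CKNS20]. Proposition 1.4(2) is a simplified form of the method of [CKNS20], which achieves better constants. Our version uses hyperplane hashing [Cha02] and the reduction from softmax sampling to maximization in [ME16]. We include it to make the separation self-contained for all $\beta$.

## 3 Preliminaries

Section 3.1 fixes notation. Sections 3.2 and 3.3 state the hypotheses and the codes that we use. Section 3.4 writes assignments as strings of digits.

### 3.1 Notation

Positions are numbered $0,\dots,n-1$, and $Q_i$ is row $i$ of $Q$. We write $[m]=\{1,\dots,m\}$. For a real vector $v$, $\|v\|_{\mathbb T}$ is the largest distance of a coordinate from $\mathbb Z$.

Algorithms may be randomized, with success probability $2/3$. Our hard instances have rational entries of $O(\log n)$ bits. The upper bounds count operations on real numbers. The number $N$ of Boolean variables is assumed large compared with all constants.

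### 3.2 Hardness Hypotheses

We state SETH [IP01] in the equivalent form given by the sparsification lemma [IPZ01].

**Hypothesis 3.1** (SETH). For every $\delta>0$ there are $k$ and $c$ such that no $O(2^{(1-\delta)N})$ time algorithm decides satisfiability of $k$-CNFs with $N$ variables and at most $cN$ clauses.

**Hypothesis 3.2** (Gap-SETH [Man19, ABGS21]). For every $\delta>0$ there are $k$ and $s_0<1$ such that no $O(2^{(1-\delta)N})$ time algorithm distinguishes satisfiable $k$-CNFs on $N$ variables from those in which every assignment satisfies at most an $s_0$ fraction of the clauses.

In either problem, satisfiable formulas are *yes-instances* and the other admissible formulas are *no-instances*. Gap-SETH is used only for the last sentence of Theorem 1.3.

### 3.3 Algebraic Geometry Codes

**Fact 3.3** ([GS96, SAK+01]). *Fix a prime $p$. For each $m\ge1$ there are a set $\Omega$ of size $(p-1)p^m$ and linear spaces $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ of functions $\Omega\to\mathbb F_{p^2}$ with the following properties.*

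- *If $f\in\mathcal C_u$ and $f'\in\mathcal C_v$, then $ff'\in\mathcal C_{u+v}$.*
- *For $u<|\Omega|$, each nonzero member of $\mathcal C_u$ has at most $u$ zeros, and $u+1-p^m\le\dim\mathcal C_u\le u+1$.*
- *For $u<|\Omega|$, a basis of $\mathcal C_u$ can be computed in time $\operatorname{poly}(|\Omega|)$.*

These are the one-point codes on level $m$ of the Garcia–Stichtenoth tower, whose genus is at most $p^m$.

### 3.4 Assignments as Digits

Let $\phi$ be a $k$-CNF on $N$ variables. Fix a constant $\gamma\in(0,1)$ and an alphabet size $\sigma=2^w$ with $2\le\sigma\le\sqrt N$. Put
$$\Sigma=\{0,\dots,\sigma-1\},\qquad h=\Big\lceil\frac{N}{(1+\gamma)w}\Big\rceil,\qquad h'=\lceil\gamma h\rceil .$$
Then
$$2^{N/(1+\gamma)}\le\sigma^h\le\sigma\,2^{N/(1+\gamma)}.\tag{1}$$

Since $(h+h')w\ge N$, we can identify the variables with distinct bits among the digits of $x\in\Sigma^h$ and the first $h'$ digits of $y\in\Sigma^h$. The remaining $h-h'$ digits of $y$ are ignored. For $\Delta\in\mathbb Z^h$ define
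$$\phi_\Delta(x):=\phi\big(x,\,(x-\Delta)\bmod\sigma\big).$$
Thus $\phi_{x-y}(x)=\phi(x,y)$, and $\phi_\Delta$ depends only on the first $h'$ coordinates of $\Delta$.

Each literal of $\phi_\Delta$ is a function of a single digit $x_s$. The function may depend on $\Delta$, but the index $s$ does not.

## 4 How to Check a Formula from a Linear Sketch

**Definition 4.1** (Linear test). A *linear test* for $\phi$ consists of a prime $p$, a set $\Pi$ of proofs, a set $\Omega$ of challenges, matrices $\Lambda_\omega\in\mathbb F_p^{r\times h}$, and functions
$$\chi_{\Delta,\mu,\omega}:\mathbb F_p^r\to\{\pm1\}\qquad(\Delta\in\mathbb Z^h,\ \mu\in\Pi,\ \omega\in\Omega),$$
all computable in time $\operatorname{poly}(N)$. It has *error* $\delta$ if the following hold.

- *Completeness.* If $(x,y)$ satisfies $\phi$, then some $\mu$ has $\chi_{x-y,\mu,\omega}(\Lambda_\omega x)=1$ for all $\omega$. This $\mu$ does not depend on the ignored digits of $y$.
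- *Soundness.* If $\phi$ is a no-instance, then for all $x\in\Sigma^h$, $\Delta$ and $\mu$, at most a $\delta$ fraction of the challenges have $\chi_{\Delta,\mu,\omega}(\Lambda_\omega x)=1$.

The test is *$\ell$-sparse* if every row of every $\Lambda_\omega$ has at most $\ell$ nonzero entries.

**Lemma 4.2.** *Suppose $\phi$ has at most $T\ell$ clauses. Let $\mathbb F$ be a finite field of characteristic $p>\max\{T,\sigma\}$. Suppose we are given a linear space $\mathcal C\subseteq\mathbb F^\Omega$, functions $\psi_1,\dots,\psi_\ell:\Omega\to\mathbb F$ and points $\omega_1,\dots,\omega_\ell\in\Omega$, with $|\mathbb F|,|\Omega|\le\operatorname{poly}(N)$, such that:*

1. *$\psi_v(\omega_{v'})$ is $1$ if $v=v'$ and $0$ otherwise;*
2. *every nonempty product of at most $k\sigma$ of the $\psi_v$, with repetitions allowed, lies in $\mathcal C$;*
3. *every nonzero member of $\mathcal C$ has at most $\delta|\Omega|$ zeros.*

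*Then $\phi$ has an $\ell$-sparse linear test with error $\delta$, challenge set $\Omega$, $|\Pi|\le|\mathcal C|$ and $r=kT\,[\mathbb F:\mathbb F_p]$.*

*Proof.* Repeat literals so that each clause has exactly $k$ of them, and arrange the clauses in a $T\times\ell$ array. Literal $\nu$ of clause $(u,v)$ of $\phi_\Delta$ reads some digit $x_{s(u,v,\nu)}$. Let $f^\Delta_{u,v,\nu}$ be the polynomial over $\mathbb F_p$ of degree less than $\sigma$ that equals $1$ on the digits falsifying this literal and $0$ on the other digits. For an empty cell, use the zero polynomial and any index.

Let $\Lambda_\omega x$ be the list of the field elements
$$z_{u,\nu}=\sum_{v\in[\ell]}\psi_v(\omega)\,x_{s(u,v,\nu)}\qquad(u\in[T],\ \nu\in[k]),$$
written in a basis over $\mathbb F_p$. This map is $\ell$-sparse and independent of $\Delta$. Define
$$G_{\Delta,\omega}(z)=\sum_{u,v}\psi_v(\omega)\prod_{\nu}f^\Delta_{u,v,\nu}(z_{u,\nu}),\qquad \Phi_{\Delta,x}(\omega)=G_{\Delta,\omega}(\Lambda_\omega x).$$
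Let $\Pi=\{\mu\in\mathcal C:\mu(\omega_v)=0\text{ for all }v\}$. Set $\chi_{\Delta,\mu,\omega}(z)=1$ exactly when $G_{\Delta,\omega}(z)=\mu(\omega)$.

The function $\Phi_{\Delta,x}$ is a linear combination of nonempty products of at most $1+k(\sigma-1)$ of the $\psi_v$, so it lies in $\mathcal C$. By condition 1, $\Phi_{\Delta,x}(\omega_v)$ is the number of clauses in column $v$ that $x$ violates, reduced modulo $p$. This number is at most $T<p$. Hence $\Phi_{\Delta,x}\in\Pi$ if and only if $x$ satisfies $\phi_\Delta$.

For completeness take $\mu=\Phi_{x-y,x}$. If $\phi$ is unsatisfiable, then $\Phi_{\Delta,x}-\mu$ is a nonzero member of $\mathcal C$ for every $\mu\in\Pi$, and condition 3 gives soundness. ∎

**Lemma 4.3** (Three tests). *Fix a constant $\delta\in(0,1)$. Linear tests with error $\delta$ exist with the following parameters.*

*(a) For $\phi$ as in Hypothesis 3.1 and any constant $\sigma$: $p,r=O(1)$, $|\Omega|=O(N)$ and $|\Pi|\le2^{\delta N}$.*

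*(b) For $\phi$ as in Hypothesis 3.1 and $w=\lfloor\frac12\log_2N\rfloor$: sparsity $\ell=\lceil\log_2^3N\rceil$, $p,|\Omega|=O(N)$, $r=O(N/\log^3N)$ and $|\Pi|=2^{o(N)}$.*

*(c) For $\phi$ as in Hypothesis 3.2 and any constant $\sigma$: sparsity $1$, $p,r=O(1)$, $|\Omega|=O(N)$ and $|\Pi|=1$. This construction is randomized and succeeds with probability $1-o(1)$.*

*Proof.* (a) Let $p>\sigma$ be a large constant prime. Put $T=p-1$ and $\ell=\lceil cN/T\rceil$. Apply Fact 3.3 with the $m$ for which
$$cN/p^{3/2}<p^m\le cN/p^{1/2}.$$
Then $|\Omega|\le c\sqrt p\,N$. Let $u_0=\ell+p^m$. Since $\ell\le3cN/p$, we have both $u_0\le4\sqrt p\,p^m$ and $u_0\le4cN/\sqrt p$. For $\mathcal C=\mathcal C_{k\sigma u_0}$ this gives
$$\frac{k\sigma u_0}{|\Omega|}\le\frac{4k\sigma\sqrt p}{p-1},\qquad \log_2|\mathcal C|\le\Big(\frac{4k\sigma cN}{\sqrt p}+1\Big)\,2\log_2p .$$
For large $p$ these are at most $\delta$ and $\delta N$, respectively. Since $\dim\mathcal C_{u_0}\ge\ell$, Gaussian elimination yields $\psi_v\in\mathcal C_{u_0}$ and points $\omega_v$ satisfying condition 1. Conditions 2 and 3 follow from Fact 3.3, so Lemma 4.2 applies.

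(b) Take a prime $p\in(N,2N]$, and let $\Omega=\mathbb F=\mathbb F_p$ and $T=\lceil cN/\ell\rceil$. Let the $\psi_v$ be the Lagrange polynomials for the points $1,\dots,\ell$. Let $\mathcal C$ consist of the polynomials of degree at most $k\sigma\ell=O(\sqrt N\log^3N)$. A nonzero member vanishes on an $o(1)$ fraction of $\Omega$, and $\log|\mathcal C|=O(\sqrt N\log^4N)$. Apply Lemma 4.2.

(c) Choose a constant $u$ with $s_0^u\le\delta/2$ and a constant prime $p>\sigma$. Draw $\lceil4N/\delta^2\rceil$ independent challenges, each a list of $u$ independent uniform clauses. Let $\Lambda_\omega x$ list the $ku$ digits read by these clauses. Let $\chi=1$ when these digits satisfy all $u$ clauses in $\phi_\Delta$. Completeness is immediate.

In a no-instance, Hoeffding's inequality shows that a fixed assignment passes more than a $\delta$ fraction of the challenges with probability at most $e^{-2N}$. A union bound over the $2^N$ assignments gives soundness. ∎

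## 5 How to Run a Test inside the Position Matrices

This section concerns the scores before exponentiation.

**Definition 5.1** (Encoding). A *$(\tau,\eta)$-encoding* of $\phi$ consists of $Q,K\in\{\pm1\}^{n\times d}$, orthogonal block-diagonal matrices $W_t$, and a set $\mathcal I$ of positions. The scores $s_{ij}=Q_iW_{i-j}K_j^\top/d$ must satisfy the following.

- For all $i\in\mathcal I$ and all $j$, $s_{ij}\ge-\tau$.
- In a no-instance, $s_{ij}\le-\tau+\eta$ for all $i\in\mathcal I$ and all $j$.
- In a yes-instance, some $i\in\mathcal I$ has $s_{ij}\ge1-\eta$ for at least $\sigma^{h-h'}$ values of $j$.

Both of our encodings lay out the positions in the same way. Given a linear test, identify $\Pi$ with $\{0,\dots,|\Pi|-1\}$. For an integer base $P\ge2\sigma$, put
$$\iota(x)=\sum_{s=0}^{h-1}x_sP^s,\qquad n=|\Pi|P^h,\qquad \mathcal I=\{\mu P^h+\iota(x):\mu\in\Pi,\ x\in\Sigma^h\}.$$

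We say that $t$ *decodes to* $(\mu,\Delta)$ if $t=\mu P^h+\iota(\Delta)$ with $\mu\in\Pi$ and $|\Delta_s|<\sigma$ for all $s$. Since $P\ge2\sigma$, successive reduction modulo $P$ finds this pair and shows that it is unique. In particular,
$$i=\mu P^h+\iota(x),\quad j=\iota(y)\quad\Longrightarrow\quad i-j\text{ decodes to }(\mu,x-y)\tag{2}$$
for $x,y\in\Sigma^h$.

There is one block of $b$ coordinates for each challenge, so $d=b|\Omega|$. The score is the average of the block scores, each normalized by $b$. Both encodings can be written down in time $n\cdot\operatorname{poly}(d,N)$.

### 5.1 Arbitrary Sketches

**Lemma 5.2.** *A linear test with error at most $\eta/3$ yields a $(\frac12,\eta)$-encoding with $n=|\Pi|(2\sigma)^h$ and $b=4^{p^r}$.*

*Proof.* Take $P=2\sigma$. Index the coordinates of a block by the maps $\xi:\mathbb F_p^r\to\{0,1,2,3\}$, and use the inner product that averages over $\xi$. For $z\in\mathbb F_p^r$, let $f_z(\xi)=-1$ if $\xi(z)=0$, and $f_z(\xi)=1$ otherwise.

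For uniform $\xi$, the values $f_z(\xi)$ are independent, with mean $1/2$ and variance $3/4$. So the vectors $\bar f_z=f_z-\frac12\mathbf 1$ have squared norm $3/4$, and they are orthogonal to each other and to $\mathbf 1$.

Define block $\omega$ as follows.

- The query at $\mu P^h+\iota(x)\in\mathcal I$ is $f_{\Lambda_\omega x}$. All other queries are $\mathbf 1$.
- The key at $\iota(y)$, for $y\in\Sigma^h$, is $f_{\Lambda_\omega y}$. All other keys are $-\mathbf 1$.
- If $t$ decodes to $(\mu,\Delta)$, then $W_t$ acts by
$$\bar f_z\ \mapsto\ \chi_{\Delta,\mu,\omega}(z+\Lambda_\omega\Delta)\,\bar f_{z+\Lambda_\omega\Delta}$$
and fixes the orthogonal complement of these vectors. Otherwise $W_t=I$.

Every $W_t$ is orthogonal, has rational entries, and fixes $\mathbf 1$.

Let $i=\mu P^h+\iota(x)\in\mathcal I$. Against a key $-\mathbf 1$, the block score is $-1/2$. Against the key at $\iota(y)$, equation (2) and the linearity of $\Lambda_\omega$ give the block score
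$$\big\langle\tfrac12\mathbf 1+\bar f_{\Lambda_\omega x},\ \tfrac12\mathbf 1+\chi\,\bar f_{\Lambda_\omega x}\big\rangle=\tfrac14+\tfrac34\chi,\qquad\text{where }\chi=\chi_{x-y,\mu,\omega}(\Lambda_\omega x).$$
Hence $s_{ij}=-\frac12+\frac32\Pr_\omega[\chi=1]\ge-\frac12$. Soundness gives the required bound in a no-instance. In a yes-instance, completeness gives a single row with score $1$ for all $\sigma^{h-h'}$ settings of the ignored digits. ∎

### 5.2 Sparse Sketches

To bring the background score down to $-1$, every key must be moved onto the query, including keys whose positions encode nothing. We first show that a sparse linear form in the digits can be read from one phase of the position.

**Claim 5.3.** *Let $v\in[0,1)^h$ have at most $\ell$ nonzero entries, and let $\theta=\sum_{s=0}^{h-1}\lfloor Pv_s\rfloor P^{-s-1}$. Then for every $i=\mu P^h+\iota(x)\in\mathcal I$,*
$$\|\theta i-\langle v,x\rangle\|_{\mathbb T}\le\ell\sigma/P.$$

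*Proof.* Discarding integer terms gives
$$\theta i\equiv\sum_s\lfloor Pv_s\rfloor\Big(\frac{x_s}{P}+\varepsilon_s\Big)\pmod 1,\qquad \varepsilon_s=\sum_{s'<s}x_{s'}P^{s'-s-1}\in\Big[0,\frac{\sigma}{P^2}\Big].$$
The term with index $s$ differs from $v_sx_s$ by the sum of
$$\big(\lfloor Pv_s\rfloor/P-v_s\big)x_s\in[-\sigma/P,0]\qquad\text{and}\qquad\lfloor Pv_s\rfloor\,\varepsilon_s\in[0,\sigma/P].$$
Both quantities vanish when $v_s=0$. ∎

**Lemma 5.4.** *An $\ell$-sparse linear test with error at most $\eta/3$ yields a $(1,\eta)$-encoding with*
$$n=|\Pi|(32\ell\sigma)^h,\qquad b=\big(32\lceil3R/\eta\rceil\big)^R,\qquad\text{where }R=r(\lceil\log_2p\rceil+1).$$

*Proof.* Take $P=32\ell\sigma$.

*Step 1: phases.* For $z\in\mathbb F_p^r$, let $\operatorname{enc}(z)\in(\mathbb R/\mathbb Z)^R$ list the values $2^\nu z_u/p$ for $u\in[r]$ and $0\le\nu\le\lceil\log_2p\rceil$. A nonzero residue divided by $p$ is at distance at least $1/p$ from $\mathbb Z$. Multiplying by $2$ doubles this distance as long as it is below $1/4$. Therefore
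$$\|\operatorname{enc}(z)-\operatorname{enc}(z')\|_{\mathbb T}\ge1/4\qquad\text{for }z\ne z'.\tag{3}$$

Each coordinate of $\operatorname{enc}(\Lambda_\omega x)$ equals $\langle v,x\rangle\bmod1$ for some $v\in[0,1)^h$ with at most $\ell$ nonzero entries. Claim 5.3 therefore gives $\theta_\omega\in\mathbb Q^R$ with
$$\|\theta_\omega i-\operatorname{enc}(\Lambda_\omega x)\|_{\mathbb T}\le1/32\qquad\text{for all }i=\mu P^h+\iota(x)\in\mathcal I.\tag{4}$$

*Step 2: boxes.* Let $m=\lceil3R/\eta\rceil$ and $H=32m$. Index the coordinates of block $\omega$ by $\mathbb Z_H^R$. For every integer $t$, define
$$\alpha(t)=\lfloor H\theta_\omega t\rfloor\bmod H,\qquad X_t=\alpha(t)+\{0,\dots,m-1\}^R,$$
and let $e_t$ be the indicator vector of $X_t$, scaled to Euclidean norm $1$.

For all $i$ and $j$ we have $\alpha(i)-\alpha(j)-\alpha(i-j)\in\{0,1\}^R$. So the overlap
$$o_{ij}:=m^{-R}\,\big|X_i\cap(X_j+\alpha(i-j))\big|$$
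satisfies
$$1\ge o_{ij}\ge(1-1/m)^R\ge1-\eta/3.\tag{5}$$

For $\zeta\in\mathbb Z_H^R$, let $\operatorname{dec}(\zeta)$ be a $z$ minimizing $\|\zeta/H-\operatorname{enc}(z)\|_{\mathbb T}$. Every $\zeta\in X_i$ has $\|\zeta/H-\theta_\omega i\|_{\mathbb T}\le m/H=1/32$. Together with (3) and (4), this shows that
$$\operatorname{dec}(\zeta)=\Lambda_\omega x\qquad\text{for all }i=\mu P^h+\iota(x)\in\mathcal I\text{ and }\zeta\in X_i.\tag{6}$$

*Step 3: signed shifts.* If $t$ decodes to $(\mu',\Delta)$, define the signed permutation $U_t$ by
$$(U_tf)(\zeta)=\chi_{\Delta,\mu',\omega}(\operatorname{dec}(\zeta))\,f(\zeta-\alpha(t)).$$
If $t$ does not decode, use the same shift with the constant sign $-1$.

Let $i=\mu P^h+\iota(x)\in\mathcal I$, and let $j$ be arbitrary. By (6),
$$\langle e_i,U_{i-j}e_j\rangle=\begin{cases}\chi_{\Delta,\mu',\omega}(\Lambda_\omega x)\,o_{ij}&\text{if }i-j\text{ decodes to }(\mu',\Delta),\\-o_{ij}&\text{otherwise.}\end{cases}\tag{7}$$

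*Step 4: entries $\pm1$.* Partition $\mathbb Z_H^R$ by residue modulo $m$. Each class has $32^R$ elements and meets each $X_t$ in exactly one point. Let $\mathcal H$ act on each class as the orthogonal Walsh–Hadamard matrix of order $32^R$. Every entry of $\mathcal He_t$ is then $\pm(32m)^{-R/2}=\pm b^{-1/2}$.

In block $\omega$, let the query and the key at position $i$ both be $\sqrt b\,\mathcal He_i$. Let $W_t$ act as $\mathcal HU_t\mathcal H^\top$, which is rational and orthogonal. The block score is then given by (7).

*Step 5: the gap.* All scores are at least $-1$. In a no-instance, soundness shows that (7) is positive for at most an $\eta/3$ fraction of the blocks. By (5),
$$s_{ij}\le\eta/3-(1-\eta/3)^2\le-1+\eta .$$
In a yes-instance, (2), (5) and completeness give a single row with $s_{ij}\ge1-\eta/3$ for all $\sigma^{h-h'}$ settings of the ignored digits. ∎

## 6 Conclusion

For constant error and subpolynomial dimension, attention with general orthogonal position matrices has time exponent $\min\{2,1+2\beta\}$ under SETH. Once the entries leave the range $o(\sqrt{\log n})$, no method improves polynomially on uniform sampling in the worst case. The group law $W_sW_t=W_{s+t}$ of ordinary RoPE does permit such an improvement. It would be interesting to know which weaker conditions on a position encoding also permit one.

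# Appendix

**Roadmap.** Section A recovers the score gap from attention outputs and proves the main theorems. Section B proves the upper bounds. Section C states the limitations.

## A How to Read the Gap through the Softmax

Section A.1 shows how to decide a formula from an encoding, and Section A.2 assembles the reductions. Call an encoding *compact* if $\sigma^h\le n\le\sigma^{(1+\eta/2)h}$. By (1) and $\sigma\le\sqrt N$, a compact encoding satisfies
$$2^{N/2}\le n\le2^{(1+\eta)N/(1+\gamma)},\qquad \sigma^{h-h'}\ge\sigma^{(1-\gamma)h-1}\ge n^{1-\gamma-\eta}.\tag{8}$$

### A.1 Cancelling the Background by Finite Differences

**Lemma A.1.** *Let $\tau\in\{\frac12,1\}$ and $0<\gamma<\min\{1,(1+\tau)\beta+a\}$. For every sufficiently small $\eta>0$, depending only on these constants, the following holds. Given a compact $(\tau,\eta)$-encoding, we can decide $\phi$ with $O(\log n)$ calls to $\mathsf{OAttC}$ and $n\cdot\operatorname{poly}(d,\log n)$ further time. The calls have lengths in $[n,4n]$, and the same $d$ and $b$ as the encoding.*

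*Proof.* Replacing $\beta$ by $\min\{\beta,1\}$ and $a$ by $\min\{a,1\}$ preserves the hypothesis and weakens the oracle. So assume $\beta,a\le1$. Choose $\kappa>0$, and then $\eta>0$, such that
$$\kappa\le\beta/2,\qquad\gamma\le(1+\tau)\beta+a-4\kappa,\qquad\eta\le\kappa/2,\qquad e^{\eta/\kappa}-1\le e^{-1/\kappa}.$$
In particular $\eta<\tau$.

Take a rational $B_0>0$ with $L:=B_0^2\in[\beta\ln n-1,\beta\ln n]$. Put $g=\lceil\kappa\ln n\rceil$ and $L_u=uL/g$ for $u=0,\dots,g$. For large $n$ we have $1\le L/g\le1/\kappa$ and $2^g\le n^\kappa$.

*The calls.* Call $u$ estimates $Z_{iu}=\sum_{j<n}e^{L_us_{ij}}$. Multiply $Q$ by $B_0u/g$ and $K$ by $B_0$, and give all $n$ positions the value $0$. The number $ne^{(\eta-\tau)L_u}$ lies in $[1,n]$. Choose an integer $m_u$ with
$$ne^{(\eta-\tau)L_u}\le m_u\le3ne^{(\eta-\tau)L_u}.$$
Append $m_u$ reference positions with query $0$, key $0$ and value $1$. Use $W_t=I$ for the new offsets. This is a valid instance, and its exact output in row $i\in\mathcal I$ is
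$$y_{iu}=\frac{m_u}{m_u+Z_{iu}}.$$

In a no-instance $Z_{iu}\le m_u$, so every returned value $\tilde y_{iu}$ is at least $2/5$. If some $\tilde y_{iu}$ with $i\in\mathcal I$ is below $2/5$, we answer yes.

Otherwise $y_{iu}\ge3/10$, and hence $|1/\tilde y_{iu}-1/y_{iu}|\le\frac56n^{-a}$. We estimate $Z_{iu}$ by $m_u(1/\tilde y_{iu}-1)$. Since $e^{\eta L}\le n^\eta$, this determines $e^{\tau L_u}Z_{iu}$ to within $3n^{1-a+\eta}$, with room for rounding to $O(\log n)$ bits.

*The statistic.* By the binomial theorem,
$$F_i:=\sum_{u=0}^g(-1)^{g-u}\binom gu e^{\tau L_u}Z_{iu}=\sum_{j<n}\big(e^{(s_{ij}+\tau)L/g}-1\big)^g .$$
For $i\in\mathcal I$ every term on the right is nonnegative, and we know $F_i$ to within
$$E:=3n^{1-a+\eta+\kappa}\ge3.$$

In a no-instance, each term is at most $(e^{\eta/\kappa}-1)^g\le e^{-g/\kappa}\le1/n$. So $F_i\le1$, and every estimate is at most $2E$.

In a yes-instance, (8) gives a row with at least $n^{1-\gamma-\eta}$ scores of at least $1-\eta$. Since $e^v-1\ge e^v/2$ for $v\ge1$, this row has
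$$F_i\ge n^{1-\gamma-\eta}\,2^{-g}\,e^{(1+\tau-\eta)L}\ge e^{-2}n^{1-\gamma+(1+\tau)\beta-\kappa-2\eta}\ge e^{-2}n^{1-a+3\kappa-2\eta}.$$
Because $2\kappa>3\eta$, this exceeds $4E$ for large $n$, so the estimate exceeds $3E$. The two cases can therefore be distinguished. ∎

### A.2 Main Result

*Proof of Theorems 1.2 and 1.3.* Take $\tau=\frac12$ for the SETH part of Theorem 1.3, and $\tau=1$ for the other two statements. Put $\gamma^*=\min\{1,(1+\tau)\beta+a\}$. In each case we must exclude time $O(n^{1+\gamma^*-q})$, and we may assume $q<\gamma^*$.

Set $\gamma=\gamma^*-q/2$. Choose $\eta\le q/8$ small enough for Lemma A.1. Apply the relevant hypothesis with $\delta=q/8$ to fix $k$, together with $c$ or $s_0$. Given $\phi$, build a test with error $\eta/8$ and a compact encoding as follows.

- *Theorem 1.2.* Use Lemmas 4.3(b) and 5.4. Since $h=O(N/\log N)$, we have $n/\sigma^h=|\Pi|(32\ell)^h=2^{o(N)}$, so the encoding is compact. Also $R=O(N/\log^2N)$, so $\log d=O(N/\log N)$. By (8), $d\le n^{C/\log\log n}$ for a constant $C$.
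- *Theorem 1.3 under SETH.* Use Lemmas 4.3(a) and 5.2 with $w=\lceil10/\eta\rceil$. Both $2^h$ and $|\Pi|\le2^{\eta N/8}$ are at most $\sigma^{\eta h/4}$, so the encoding is compact. Here $b=O(1)$ and $d=O(N)=O(\log n)$.
- *Theorem 1.3 under Gap-SETH.* Use Lemmas 4.3(c) and 5.4 with the same $w$. Then $n/\sigma^h=32^h\le\sigma^{\eta h/2}$, so the encoding is compact. Since $R=O(1)$, again $b=O(1)$ and $d=O(\log n)$.

This fixes $C$ independently of any attention algorithm.

Suppose that an algorithm for this $C$ runs in time $O(n^{1+\gamma^*-q})=O(n^{1+\gamma-q/2})$. Taking entrywise medians of $O(\log n)$ runs makes all the calls in Lemma A.1 correct with high probability. The exponent $1+\gamma-q/2$ exceeds $1$, so the $n^{1+o(1)}$ cost of the reduction is absorbed. This exponent is also at most $(1+\gamma)(1-q/4)$. By (8), we decide $\phi$ in time
$$2^{(1+\eta)(1-q/4)N+o(N)}=O\big(2^{(1-q/8)N}\big),$$
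which contradicts the hypothesis. ∎

## B Upper Bounds

Write $L=B^2=\beta\ln n$. By orthogonality, every logit lies in $[-L,L]$.

### B.1 Uniform Sampling

*Proof of Proposition 1.4(1).* Fix a row $i$ and a column $v$ of $V$. For uniform $j$, the variable $X=nA_{ij}/D_{ii}$ has mean $1$ and lies in $[0,e^{2L}]$. Thus $\mathbb E X^2\le e^{2L}$. The desired output is $\mathbb E[Xv_j]$.

By Bernstein's inequality, $O(e^{2L}B^2\epsilon^{-2}\log(nd))$ samples estimate $\mathbb EX$ to within $\epsilon/(4B)$ and $\mathbb E[Xv_j]$ to within $\epsilon/4$. With high probability this holds for all rows and columns at once. The ratio of the two estimates then has error at most $\epsilon$, and the unknown $D_{ii}$ cancels from it.

Each sample costs $O(d^2)$ per row. The total time is $n^{1+2\beta+2a+o(1)}$. If more than $n$ samples would be needed, we use every key once instead. ∎

### B.2 Ordinary Attention and RoPE

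*Proof of Proposition 1.4(2).* Here $W_{i-j}=W_iW_j^\top$, so the logit is $\langle Q_iW_i,K_jW_j\rangle/d$. Divide these vectors by $B\sqrt d$. Extend them to unit vectors, using one new coordinate for the queries and another for the keys. The logit becomes $L\cos(\pi u_{ij})$, where $\pi u_{ij}\in[0,\pi]$ is the angle between the two unit vectors.

A *$\lambda$-hash* records the signs of a vector on a Poisson$(\lambda)$ number of random hyperplanes. Query $i$ and key $j$ collide with probability $e^{-\lambda u_{ij}}$.

*One trial.* Draw independent unit exponentials $E_j$, and let $M=\lceil n^\rho\ln^2n\rceil$. Do the following for every integer $0\le\lambda\le\lceil\pi L\rceil$ and every power of two $\vartheta\in[n^{-1-2\beta},2\ln n]$.

1. Apply $M$ independent $\lambda$-hashes to all queries and to the keys with $E_j\le\vartheta$.
2. Let each query scan its $M$ buckets, stopping after $M\ln^3n$ keys in total.

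Finally, query $i$ selects the scanned key that minimizes $E_j/A_{ij}$, or an arbitrary key if it scanned none. A trial takes time $n^{1+\rho+o(1)}$.

*Analysis.* Fix $i$, and write $u_j=u_{ij}$ and $p_j=A_{ij}/D_{ii}\ge n^{-1-2\beta}$. Let $J$ minimize $E_j/p_j$ over all keys, and let $X$ be the minimum value. Then $\Pr[J=j]=p_j$, and $X$ is a unit exponential. So $X\le\ln n$ with probability $1-1/n$.

Condition on $J$ and on such an $X$. Each other $E_j$ is distributed as $Xp_j$ plus a unit exponential, so it is at most $\vartheta$ with probability at most $\vartheta$. Put $c_0=\pi\beta$, and consider the iteration with
$$p_J\ln n\le\vartheta<2p_J\ln n,\qquad\lambda=\lceil\lambda_0\ln n\rceil,\qquad\lambda_0=\min\Big\{c_0(1-u_J),\ \frac{c_0}{1+c_0u_J}\Big\}.$$
We have $E_J\le\vartheta$ and $\lambda_0u_J\le\rho$. Each hash therefore puts $J$ in the query's bucket with probability at least $n^{-\rho}/e$. At least one of the $M$ hashes does so, except with probability $n^{-\omega(1)}$.

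To bound the bucket sizes, we claim that
$$p_J\,n^{-\lambda_0u_j}\le p_j+1/n\qquad\text{for all }j.\tag{9}$$
If $u_j\le u_J$, then $p_J\le p_j$ and (9) holds. Otherwise let $v=c_0(u_j-u_J)$. Since cosine is $1$-Lipschitz, $p_J\le\min\{1,n^vp_j\}$. It then suffices to show $\lambda_0u_j\ge\min\{1,v\}$, which follows from
$$c_0(1-u_J)u_j\ge v,\qquad\frac{c_0u_j}{1+c_0u_J}=\frac{v+c_0u_J}{1+c_0u_J}\ge\min\{1,v\}.$$

By (9), the expected size of a bucket is at most $1+\vartheta\sum_je^{-\lambda u_j}\le1+4\ln n$. By Markov's inequality, the scan is cut short with probability $O(\ln^{-2}n)$.

The trial thus selects $J$ with probability $1-O(\ln^{-2}n)$. Each entry of the selected row of $V$ has bias $O(B\ln^{-2}n)=o(1)$. We average over $\lceil\ln^3n\rceil$ independent trials. Hoeffding's inequality and a union bound give error at most $1/10$ in all entries with high probability. ∎

## C Limitations

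The lower bounds are conditional and concern worst-case position matrices. In Theorem 1.3 the block size depends on $q$, and we make no claim for $2\times2$ blocks. The instances in Theorem 1.2 have growing blocks and do not meet the $O(d)$ support condition of [AS25]; those in Theorem 1.3 do.

Two gaps remain. In logarithmic dimension, SETH alone gives the coefficient $3/2$, and we need Gap-SETH to reach $2$. For $a>0$ and $2\beta+a<1$, the exponent is only shown to lie between $1+2\beta+a$ and $\min\{2,1+2\beta+2a\}$.
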